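# NONPARAMETRIC BINARY REGRESSION: WHEN IS THE POSTERIOR MEAN CONSISTENT?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\eta$ be a binary response with $P\{\eta=1\mid\xi\}=f(\xi)$. Diaconis and Freedman showed that the posterior from their hierarchical prior can fail to concentrate at $f\equiv 1/2$. This paper asks about the posterior mean, with consistency taken in mean square. For their balanced design and uniform cell probabilities, a necessary and sufficient condition on the model weights is found: the mean is consistent for light tails and for power-law weights, but not for some tails in between. With iid covariates of any distribution, the same prior gives a consistent mean at every $f$, for all weights with infinite support. For iid subjects and $f$ in the Kullback–Leibler support, consistency also holds for every mixture of uniform priors on finite partitions, provided $f>0$ a.e., and for every prior on functions uniformly bounded away from 0. No entropy or tail condition is needed. In the last case the risk is at most a constant times the square root of the redundancy per observation, and this power is best possible. Consistency can fail if the prior allows both the values 0 and 1.

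*Key words and phrases.* Consistency, Bayes estimates, posterior mean, binary regression, model averaging.

## 1. Introduction

A clinic keeps records on its patients. Each record has an outcome $\eta$, which is 1 or 0, and a sequence $\xi$ of binary covariates. The outcomes are independent given the covariates, and

$$P\{\eta=1\mid \xi\}=f(\xi). \tag{1.1}$$

A new patient arrives with covariates $x$ and asks for the chance of success. A Bayesian with prior $\pi$ and posterior $\tilde\pi_n$ replies with one number,

$$\hat f_n(x)=\int h(x)\,\tilde\pi_n(dh).$$

This posterior mean will be called the *Bayes estimate*. The question is whether the reply is right in the long run.

Diaconis and Freedman (1993) studied the following prior for functions on $C_\infty=\{0,1\}^\infty$. "Theory $k$" says that only the first $k$ covariates matter. Under $\pi_k$, the $2^k$ success probabilities in that theory are independent and uniform on $[0,1]$. Then

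$$\pi=\sum_{k=0}^\infty w_k\pi_k,\qquad \sum_k w_k=1,\qquad w_k>0\text{ for infinitely many }k. \tag{1.2}$$

They proved that the posterior concentrates near $f$, whatever the weights, unless $f\equiv1/2$. At that one point it fails to concentrate if the weights decay slowly.

These are results about draws from the posterior. A formula for $\hat f_n$ appears in their Section 2, but their theorems do not say what it does when the posterior misbehaves. Wild draws could have a tame average. The answer turns out to depend on the design, and it is balance that causes the trouble.

Let $\lambda$ be the distribution of a new subject's covariates, and let $\|\cdot\|_p$ be the norm in $L_p(\lambda)$. Write $P_f$ and $E_f$ for probability and expectation when (1.1) holds.

**(1.3) Definition.** The Bayes estimate is *consistent at $f$* if $E_f\|\hat f_n-f\|_2^2\to0$. Since the functions are bounded, this is the same as $\|\hat f_n-f\|_2\to0$ in probability.

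In the *balanced design of order $n$*, there is one subject for each of the $2^n$ patterns of the first $n$ covariates. The later covariates are fair coin tosses, and $\lambda$ is uniform on $C_\infty$.

**(1.4) Theorem.** *Suppose the designs are balanced and the prior is (1.2). Let $l$ be the least $k$ with $w_k>0$, and put*

$$W_n=\sum_{k\ge n}w_k,\qquad b_n=2^{-n2^{l}/2}.$$

*The Bayes estimate is consistent at every $f\not\equiv1/2$. It is consistent at $f\equiv1/2$ if and only if*

$$w_n/(W_n+b_n)\to0 .$$

For example, if $w_k$ is proportional to $r^k$, there is consistency at $1/2$ just when $r<1/\sqrt2$. If $w_k$ is proportional to $(k+1)^{-2}$, the posterior is inconsistent but the Bayes estimate is consistent. Thus a heavier tail first breaks the estimate and then repairs it.

Now suppose the subjects are iid, with covariates drawn from $\lambda$, and let $n$ be the number of subjects. The exceptional point disappears.

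**(1.5) Theorem.** *Suppose the subjects are iid. In each of the following cases, the Bayes estimate is consistent at every $f$.*

*(a) The prior is (1.2), and $\lambda$ is any probability on $C_\infty$.*

*(b) The prior is $\sum_S w_S\pi_S$, and $\lambda$ is uniform. Here $S$ runs through the finite sets of covariates, the weights $w_S$ are positive with sum 1, and $\pi_S$ is uniform on the functions which depend only on $S$.*

The proof does not locate the posterior, and it applies much more widely. Let the covariates take values in any measurable space. Let $\pi$ be any prior for which $h(x)$ is jointly measurable in the parameter and $x$. Put

$$K(f,h)=\int\Big[f\log\frac fh+(1-f)\log\frac{1-f}{1-h}\Big]d\lambda .$$

Say $f$ is in the *Kullback–Leibler support* of $\pi$ if $\pi\{h:K(f,h)<\varepsilon\}>0$ for all $\varepsilon>0$. Let $\ell_n(h)$ be the likelihood of the $n$ responses given the covariates, and $\rho_n=\int\ell_n\,d\pi$. The *redundancy* $D_n$, assumed finite, and its normalized root $\delta_n$ are

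$$D_n=E_f\log\frac{\ell_n(f)}{\rho_n},\qquad \delta_n=\sqrt{D_{n+1}/n}. \tag{1.6}$$

As in Barron (1987), Jensen's inequality gives $D_n\le n\varepsilon-\log\pi\{K(f,h)<\varepsilon\}$. So $\delta_n\to0$ when $f$ is in the Kullback–Leibler support.

**(1.7) Definition.** A *partition prior* first chooses an index $k$, with any distribution. The index specifies a finite partition of the covariate space, and the cell containing $x$ is a measurable function of $(k,x)$. Given $k$, the function $h$ is constant on each cell, and its values on the cells are independent and uniform on $[0,1]$.

The priors in Theorem 1.5 are of this kind. So are priors on decision trees or Voronoi tessellations with uniform cell probabilities.

**(1.8) Theorem.** *Suppose the subjects are iid and $\pi$ is a partition prior. For $0<a\le1$,*

$$E_f\|\hat f_n-f\|_2^2\le(2+1/a)\,\delta_n+3\lambda\{f<a\}.$$

*Hence the Bayes estimate is consistent at every $f$ in the Kullback–Leibler support with $f>0$ a.e. The same is true if $f<1$ a.e.*

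**(1.9) Theorem.** *Suppose the subjects are iid and $\pi$ is any prior. For $0<a\le 1$,*

$$E_f\|\hat f_n-f\|_2^2\le(1+1/a)\,\delta_n+2E_f\int f(x)\,\tilde\pi_n\{h:h(x)<a\}\,\lambda(dx).$$

*In particular, suppose $\pi$ concentrates on $\{h\ge a\}$, or on $\{h\le1-a\}$. Then the risk is at most $(1+1/a)\delta_n$, and the Bayes estimate is consistent throughout the Kullback–Leibler support.*

There is a version for density estimation, with $\ell_n$ the usual likelihood and $D_n$ defined as in (1.6).

**(1.10) Theorem.** *Let the data be iid with density $p_0$. Suppose $p_0\le Mp$ for $\pi$-almost all densities $p$, where $M$ is a constant. Then the posterior mean $\hat p_n$ satisfies*

$$E\int\frac{(\hat p_n-p_0)^2}{\hat p_n}\le M\delta_n .$$

The next result shows that the square root in $\delta_n$ cannot be improved, and that the last assertion of Theorem 1.9 is false without a restriction on the values of $h$.

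**(1.11) Proposition.** *Suppose the subjects are iid, $\lambda$ is uniform on $C_\infty$, and $f\equiv1/2$.*

*(a) Fix $0<\varepsilon<1/4$. For each $n$ there is a prior on functions with values in $[1/4,3/4]$ such that, along this sequence of priors,*

$$\limsup D_n/n\le6\varepsilon^2,\qquad \liminf E_f\|\hat f_{n-1}-f\|_2^2\ge\varepsilon/4 .$$

*(b) There is a single prior, with every regression function in its Kullback–Leibler support, for which the Bayes estimate is inconsistent at $f$.*

Three matters are left open: almost sure convergence; general partition priors at functions which take both the values 0 and 1 with positive probability; and the extension of Theorems 1.4, 1.5 and 1.8 to nonuniform cell probabilities.

Section 2 has formulas for the posterior, and Section 3 has the basic inequalities. The theorems on iid data are proved in Section 4, Theorem 1.4 in Section 5, and Proposition 1.11 in Section 6.

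The closest earlier result is due to Barron (1987). The chain rule gives $D_{n+1}-D_n=E_fK(f,\hat f_n)$, so Kullback–Leibler support makes the risks tend to 0 in the Cesàro sense. It follows that the average of $\hat f_0,\dots,\hat f_n$ is consistent; see also Yang and Barron (1999). Barron asked whether the averaging could be dropped. Theorems 1.8–1.10 bound the risk at each sample size, and so remove it under the stated conditions. Proposition 1.11(b) is in the tradition of the counterexamples in Barron (1998) and Barron, Schervish and Wasserman (1999), and no priority is claimed for the existence of such a prior. The use of one candidate function per covariate in Section 6 follows Grünwald and Langford (2007).

The usual route to the posterior mean goes through concentration of the posterior. Schwartz (1965) obtains concentration in the weak topology. Strong concentration needs more, such as the entropy or summability conditions of Barron, Schervish and Wasserman (1999), Ghosal, Ghosh and Ramamoorthi (1999) or Walker (2004). See Bariletto and Walker (2025) on how it can fail. Walker and Hjort (2001) and Zhang (2006) avoid such conditions by raising the likelihood to a power less than 1. Here Bayes' rule is left alone, and the posterior need not concentrate.

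Diaconis and Freedman (1995) extend their results to iid uniform covariates. For that $\lambda$, Theorem 1.5(a) adds only the point $1/2$; the theorem also allows every other $\lambda$. Coram and Lalley (2006) treat step functions on $[0,1]$ with random jump points, and prove posterior consistency at all $f\not\equiv1/2$. Theirs is a partition prior with $1/2$ in its Kullback–Leibler support, so Theorem 1.8 settles the excluded case for the Bayes estimate.

The proofs combine two familiar tools. One is the harmonic-mean formula for leave-one-out prediction, as in Gelfand and Dey (1994). The other is the entropy inequality, used in the manner of Xu and Raginsky (2017). The first plays a part similar to that of Stein's identity in Leung and Barron (2006).

## 2. Computing the posterior

In Sections 2–4 the subjects $(\xi_t,\eta_t)$, $t=1,\dots,n$, are iid. Two joint distributions for the parameter and the data will be compared.

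- Under $P$, the data are drawn from $P_f$, and then the parameter is drawn from the posterior.
- Under $Q$, the parameter is drawn from the prior, and then the data are drawn from $P_h$.

For a partition prior, the parameter is the pair $(k,h)$. The conditional law of the parameter given the data is the same under $P$ and $Q$. Consequently,

$$dP/dQ=\ell_n(f)/\rho_n,\qquad E_P\log(dP/dQ)=D_n. \tag{2.1}$$

By the chain rule, $D_n$ is nondecreasing. Its finiteness also implies that, almost surely, $\hat f_{n-1}>0$ a.e. on $\{f>0\}$. Ratios with denominator $\hat f_{n-1}$ are read as 0 where that denominator vanishes.

**(2.2) Lemma.** *For measurable $\phi\ge0$ and $t\le n$,*

$$E_P\{\eta_t\,\phi(h,\xi_t)\}=E_f\int\frac{f(x)}{\hat f_{n-1}(x)}\Big[\int h(x)\phi(h,x)\,\tilde\pi_{n-1}(dh)\Big]\lambda(dx).$$

*Proof.* By symmetry, take $t=n$. When $\eta_n=1$, Bayes' rule gives

$$\tilde\pi_n(dh)=h(\xi_n)\,\tilde\pi_{n-1}(dh)/\hat f_{n-1}(\xi_n).$$

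Now average over the last subject, who is independent of the others and has $\eta_n=1$ with chance $f(\xi_n)$. $\square$

The useful choice is $\phi=1/h$. Then the bracket is 1, and the right side is $E_f\int f/\hat f_{n-1}\,d\lambda$. So a nonlinear functional of the Bayes estimate has become the mean of a sum over subjects. Under $Q$, the terms $\eta_t/h(\xi_t)$ are conditionally independent with mean 1.

Consider next a partition prior, and fix $k$. Let cell $s$ have $n_s$ subjects, $X_s$ successes and success probability $\theta_s$. The following facts are standard beta integrals.

**(2.3) Lemma.** *(a) Under $Q$, given $k$ and the covariates, the $X_s$ are independent, and $X_s$ is uniform on $\{0,\dots,n_s\}$. The predictive probability of the responses is*

$$\rho_{k,n}=\prod_s\Big[(n_s+1)\binom{n_s}{X_s}\Big]^{-1}.$$

*(b) Given $k$ and the data, $\theta_s$ has mean $(X_s+1)/(n_s+2)$. If $X_s>0$, then $1/\theta_s$ has mean $(n_s+1)/X_s$.*

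## 3. Some estimates

Let $Y$ be a bounded function of the parameter and the data. Apply Jensen's inequality under $P$ to $e^{uY}/(dP/dQ)$, and use (2.1). For real $u$,

$$uE_PY\le D_n+\log E_Qe^{uY}. \tag{3.1}$$

Informally, if $D_n=o(n)$, then whatever the Bayesian believes with exponential confidence must be nearly true under $P$.

**(3.2) Lemma.** *Write $z_t=(\xi_t,\eta_t)$. Let $\phi(h,z)$ take values in an interval of length $M$, and let $\bar\phi(h)$ be its mean when $z$ is drawn from $P_h$. Put*

$$Y=\frac1n\sum_{t=1}^n\phi(h,z_t)-\bar\phi(h).$$

*Then $|E_PY|\le M\sqrt{D_n/(2n)}$ and $E_P|Y|\le M\sqrt{(D_n+\log2)/(2n)}$.*

*Proof.* Under $Q$, the $z_t$ are iid given $h$. By Hoeffding (1963), a centered variable with range of length $M$ has moment generating function at most $\exp(u^2M^2/8)$. Thus $E_Qe^{uY}\le\exp\{u^2M^2/(8n)\}$, and $E_Qe^{u|Y|}$ is at most twice that. Use (3.1) and optimize over $u$. $\square$

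The next lemma is a quantitative form of Schwartz's theorem on weak consistency.

**(3.3) Lemma.** *(a) If $0\le g\le M$, then $\big|E_f\int g(\hat f_n-f)\,d\lambda\big|\le M\delta_n$.*

*(b) If $g$ is bounded and $\delta_n\to0$, then $E_P\big|\int g(h-f)\,d\lambda\big|\to0$.*

*Proof.* Take $\phi(h,z_t)=\eta_tg(\xi_t)$ in Lemma 3.2, so $\bar\phi(h)=\int gh\,d\lambda$. Under $P$, the average $n^{-1}\sum\eta_tg(\xi_t)$ has mean $\int gf\,d\lambda$ and variance $O(1/n)$, while $\bar\phi(h)$ has mean $E_f\int g\hat f_n\,d\lambda$. $\square$

With a partition prior, $1/h$ is unbounded, and Lemma 3.2 does not apply to it. The remedy is to integrate out the cell probabilities before using (3.1).

**(3.4) Lemma.** *Let $\pi$ be a partition prior and $0\le g\le1$. Let $G$ be a measurable set of indices $k$ such that $g$ is constant on each cell of partition $k$. Then*

$$E_f\int\frac{gf}{\hat f_{n-1}}\,d\lambda\le\int g\,d\lambda+2\sqrt{D_n/n}+2P\{k\notin G\}.$$

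*Proof.* By Lemma 2.2, the left side is $E_PT/n$, where

$$T=\sum_{t=1}^n \eta_t\,g(\xi_t)/h(\xi_t).$$

By Lemma 2.3(b), the conditional mean of $T$ given $k$ and the data is

$$T'=\sum_{s:X_s>0}\frac{n_s+1}{X_s}\sum_{t:\,\xi_t\in s}\eta_t\,g(\xi_t).$$

In all cases $T'\le\sum_{s:X_s>0}(n_s+1)\le2n$.

For $k\in G$, let $g_s$ be the value of $g$ on cell $s$, and put

$$V_s=(n_s+1)1\{X_s>0\}-n_s,\qquad U=\sum_sg_sV_s.$$

Then $T'=\sum_tg(\xi_t)+U$. For $k\notin G$, put $U=0$. In both cases $|U|\le n$, and

$$T'\le\sum_tg(\xi_t)+U+2n\,1\{k\notin G\}. \tag{3.5}$$

Now work under $Q$, given $k\in G$ and the covariates. By Lemma 2.3(a), the $V_s$ are independent. Each equals 1 with chance $n_s/(n_s+1)$, and $-n_s$ otherwise. So $V_s\le1$, its mean is 0, and its variance is $n_s$. Since $e^y\le1+y+y^2$ for $y\le1$,

$$E_Qe^{uU}\le e^{nu^2}\qquad\text{for }0\le u\le1 .$$

By (3.1), $E_PU\le D_n/u+nu$ for $0<u\le1$. If $D_n\le n$, optimizing gives $E_PU\le2\sqrt{nD_n}$. If $D_n>n$, the same bound follows from $U\le n$. Take expectations in (3.5). $\square$

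For $f$ on $C_\infty$, let $f_k$ be its conditional expectation given the first $k$ covariates, relative to $\lambda$. Put $f_k=0$ on cells of measure 0.

**(3.6) Lemma.** *The priors in Theorem 1.5 have every $f$ in their Kullback–Leibler support.*

*Proof.* If $h$ depends only on the first $k$ covariates, then $K(f,h)=K(f,f_k)+K(f_k,h)$. Let $H(p)=p\log p+(1-p)\log(1-p)$. By martingale convergence,

$$K(f,f_k)=\int[H(f)-H(f_k)]\,d\lambda\to0 .$$

Choose a large $k$ whose theory has positive weight. Under that theory, $K(f_k,h)<\varepsilon$ has positive probability for every $\varepsilon>0$. $\square$

## 4. Proofs of Theorems 1.5 and 1.8–1.10

The theorems are taken in reverse order, which is roughly the order of difficulty. In each proof, the reciprocal of the Bayes estimate is shown to be not too large on average. The estimate itself has about the right average. By strict convexity, it must then be close to the truth.

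*Proof of Theorem 1.10.* Formula (2.1) and Lemma 3.2 hold for any dominated iid model. Use $n+1$ observations and $\phi(p,z)=p_0(z)/p(z)$, with $0/0=0$. Then $0\le\phi\le M$ and $\bar\phi(p)=1$. Bayes' rule, used as in Lemma 2.2, gives

$$E_P\,\phi(p,z_t)=E\int p_0^2/\hat p_n=1+E\int(\hat p_n-p_0)^2/\hat p_n .$$

By Lemma 3.2, the left side is at most $1+M\delta_n$. $\square$

*Proof of Theorem 1.9.* Let

$$c(x)=\int\min\{1,h(x)/a\}\,\tilde\pi_n(dh).$$

Then $\hat f_n\le c\le1$, and $1-c(x)\le\tilde\pi_n\{h(x)<a\}$.

Use $n+1$ subjects, and consider the statistic $\eta_tf(\xi_t)/\max\{h(\xi_t),a\}$. It takes values in $[0,1/a]$, and its mean under $P_h$ is at most $\int f\,d\lambda$. By Lemmas 2.2 and 3.2,

$$E_f\int\Big(\frac{f^2c}{\hat f_n}-f\Big)d\lambda\le\delta_n/a. \tag{4.1}$$

Where $\hat f_n>0$,

$$(\hat f_n-f)^2\le\frac{c\,(\hat f_n-f)^2}{\hat f_n}\le\Big(\frac{f^2c}{\hat f_n}-f\Big)+(\hat f_n-f)+2f(1-c).$$

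Where $\hat f_n=0$, all the terms vanish a.e. Integrate, using (4.1) and Lemma 3.3(a) with $g\equiv1$. This proves the inequality. For priors on $\{h\le1-a\}$, interchange success and failure. $\square$

*Proof of Theorem 1.8.* Use Lemma 3.4 with $n+1$ subjects and $g\equiv1$, so $G$ may contain every index:

$$E_f\int f/\hat f_n\,d\lambda\le1+2\delta_n .$$

Let $\psi=1/f$ on $\{f\ge a\}$, and $\psi=0$ elsewhere. By Lemma 3.3(a),

$$E_f\int\psi\hat f_n\,d\lambda\le1+\delta_n/a .$$

Next,

$$(\hat f_n-f)^2\le\frac f{\hat f_n}+\psi\hat f_n-2+3\cdot1\{f<a\}.$$

Indeed, on $\{f\ge a\}$ the right side equals $(\hat f_n-f)^2/(f\hat f_n)$, and elsewhere it is at least 1. Integration gives the bound in the theorem.

If $f>0$ a.e., let $n\to\infty$ and then $a\to0$. If $f<1$ a.e., interchange success and failure. $\square$

*Proof of Theorem 1.5.* Here $f$ may take both the values 0 and 1, so the weight $g$ in Lemma 3.4 will be chosen close to $f$. By Lemma 3.6, $\delta_n\to0$. Fix $\varepsilon>0$. The first step is to find $g$ with $0\le g\le1$ and $\|g-f\|_1\le\varepsilon$, such that the set $G$ of theories on whose cells $g$ is constant satisfies

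$$E_f\,\tilde\pi_n(G)\to1. \tag{4.2}$$

*Case (a).* If $f=f_m$ a.e. for some $m$, take the least such $m$. Otherwise, take any $m$ with $\|f_m-f\|_1\le\varepsilon$. Put $g=f_m$. Then $G$ contains all $k\ge m$. If $k<m$ and $h$ belongs to theory $k$,

$$\int(f-h)(f-f_k)\,d\lambda=\|f-f_k\|_2^2>0 .$$

By Lemma 3.3(b), the expected posterior weight of this theory tends to 0. There are finitely many such $k$, and (4.2) follows.

*Case (b).* Take $g=f_m$ with $m$ large. Write $\chi_T(x)=\prod_{j\in T}(2x_j-1)$. Then $g$ is a linear combination of those $\chi_T$ with $T\subset\{1,\dots,m\}$ and $\int f\chi_T\,d\lambda\ne0$. So $S\in G$ if $S$ contains all these sets $T$. If $S$ fails to contain one of them, then $\int h\chi_T\,d\lambda=0$ for every $h$ in theory $S$. Lemma 3.3(b), applied to the finitely many $\chi_T$, gives (4.2).

The rest of the argument covers both cases. By Lemma 3.4, (4.2) and Lemma 3.3(a),

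$$\limsup_n E_f\int\Big(\frac{gf}{\hat f_n}+\hat f_n\Big)d\lambda\le\int(g+f)\,d\lambda .$$

The integrand on the left equals $2\sqrt{gf}+(\hat f_n-\sqrt{gf})^2/\hat f_n$. Therefore

$$\limsup_nE_f\|\hat f_n-\sqrt{gf}\|_2^2\le\int(\sqrt g-\sqrt f)^2\,d\lambda\le\varepsilon .$$

Also $\|\sqrt{gf}-f\|_2^2\le\int(\sqrt g-\sqrt f)^2\,d\lambda\le\varepsilon$. So $\limsup E_f\|\hat f_n-f\|_2^2\le4\varepsilon$, and $\varepsilon$ was arbitrary. $\square$

## 5. Proof of Theorem 1.4

Now $n$ is the order of the balanced design, and there are $2^n$ subjects. Suppose first that $f\not\equiv1/2$. Theorem 1.5 of Diaconis and Freedman (1993) says that for these designs and the prior (1.2), the posterior probability of each $L_2$ neighborhood of $f$ tends to 1 almost surely. Since the functions are bounded, the Bayes estimate is consistent.

For the rest of the section, $f\equiv1/2$ and $n>l$. Put

$$L_k=2^{2^n}\rho_{k,n},\qquad Z=\sum_kw_kL_k,\qquad \tilde w_k=w_kL_k/Z .$$

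So $\tilde w_k$ is the posterior weight of theory $k$. For $k\ge n$, each cell holds at most one subject, and $L_k=1$. The lemma deals with $k<n$.

**(5.1) Lemma.** *(a) $L_l\ge2^{-2^l}b_n$, and $L_l/b_n$ is bounded in probability.*

*(b) $\sum_{l<k<n}L_k/b_n\to0$ in probability.*

*Proof.* Let $k<n$ and $m=2^{n-k}$. Let $\beta$ be the binomial distribution with $m$ trials and success probability $1/2$. By Lemma 2.3(a), $L_k$ is a product of $2^k$ independent copies of

$$R=1/[(m+1)\beta(X)],\qquad\text{where }X\text{ has distribution }\beta .$$

Since $\beta(x)\le m^{-1/2}$, we have $R\ge(4m)^{-1/2}$. This gives the lower bound in (a).

For upper bounds, put

$$a_m=E\sqrt R=\sum_{x=0}^m\sqrt{\beta(x)/(m+1)} .$$

As $\beta$ is not uniform for $m\ge2$, the Cauchy–Schwarz inequality gives $a_m<1$. Use that inequality again, with weights $v(x)=1+(x-m/2)^2/m$. Here $\sum\beta v=5/4$ and $\sum1/v=O(\sqrt m)$, so $a_m=O(m^{-1/4})$. The two facts together show that $a_m\le m^{-c}$ for all $m\ge2$, with some constant $c>0$.

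Now $E\sqrt{L_k}=a_m^{2^k}$. For fixed $k$, this is $O(2^{-n2^k/4})$. The case $k=l$ completes (a). For each fixed $k>l$, the bound is $o(\sqrt{b_n})$.

Choose $J>l$ with $c2^J>2^l$. The sequence $(n-k)2^k$ is nondecreasing in $k$ for $k\le n-1$. Hence

$$\sum_{J\le k<n}E\sqrt{L_k}\le n\,2^{-c(n-J)2^J}=o(\sqrt{b_n}).$$

Since $(\sum L_k)^{1/2}\le\sum\sqrt{L_k}$, Markov's inequality proves (b). $\square$

Lemma 5.1 has two consequences. The theories $l<k<n$ have total posterior weight tending to 0 in probability. Moreover,

$$Z/(W_n+b_n)\text{ is bounded below by a positive constant, and is bounded in probability.} \tag{5.2}$$

Let $\hat f_{k,n}$ be the Bayes estimate under theory $k$. By Lemma 2.3(b) and the law of large numbers, $\hat f_{l,n}\to1/2$ in probability. For $k\ge n$, the function $\hat f_{k,n}-1/2$ equals $(2\eta_t-1)/6$ on the cell containing subject $t$, and vanishes on the empty cells. The cell containing subject $t$ has measure $2^{-k}$ and shrinks as $k$ increases. Cells containing different subjects are disjoint. Therefore

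$$\|\hat f_n-\tfrac12\|_2^2-\frac1{36}\sum_{i,j\ge0}\tilde w_{n+i}\,\tilde w_{n+j}\,2^{-\max(i,j)}\to0\quad\text{in probability.} \tag{5.3}$$

The double sum lies between $\tilde w_n^2$ and $\sum_j2^{-j}\tilde w_{n+j}$.

Suppose $w_n/(W_n+b_n)\to0$. The sequence $W_n+b_n$ is decreasing. By (5.2), for each fixed $j$,

$$\tilde w_{n+j}\le\text{const.}\;w_{n+j}/(W_{n+j}+b_{n+j})\to0 .$$

So the double sum tends to 0, and the Bayes estimate is consistent.

Conversely, suppose $w_n/(W_n+b_n)$ stays away from 0 along a subsequence. By (5.2), along that subsequence $\tilde w_n=w_n/Z$ exceeds a positive constant with probability at least $1/2$. By (5.3), the Bayes estimate is inconsistent. $\square$

**Remark.** If $w_k=(1-r)r^k$ with $1/\sqrt2<r<1$, then $\tilde w_{n+j}\to(1-r)r^j$. Summing the series in (5.3),

$$\|\hat f_n-\tfrac12\|_2^2\to\frac{(1-r)^2(2+r)}{18(2-r)(2-r^2)}\quad\text{in probability.}$$

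**Remark.** It is Lemma 2.2 that fails in the balanced design. A subject who is left out shares the first $n$ covariates with nobody in the sample. A new subject always shares them with somebody. So leaving one out does not measure the error made on a new subject.

## 6. Proof of Proposition 1.11

Here the subjects are iid, $\lambda$ is uniform and $f\equiv1/2$. The responses and all the covariates are then independent fair coin tosses. Write $\xi_{t,j}$ for covariate $j$ of subject $t$.

*Claim (a).* Let $u=1/4+\varepsilon$ and $I(u)=\log2+H(u)$, with $H$ as in Lemma 3.6. Put $N=\lceil e^{nI(u)}\rceil$. Let the prior be uniform on the functions

$$h_j(x)=\tfrac14+\tfrac12x_j,\qquad j=1,\dots,N.$$

Let $d_j$ be the fraction of the $n$ subjects with $\xi_{t,j}\ne\eta_t$, and let $d=\min_jd_j$. The $d_j$ are independent, and $n^{-1}\log P_f\{d_j\le y\}\to-I(y)$ for $0<y<1/2$. As $I$ is strictly decreasing on that interval, $d\to u$ in probability, and hence in mean.

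Keeping only the best $j$ in the mixture,

$$D_n\le\log N-nE_f\big[(1-d)\log\tfrac32+d\log\tfrac12\big].$$

Consequently

$$\limsup\frac{D_n}n\le u\log\frac u{1/4}+(1-u)\log\frac{1-u}{3/4}\le\frac{16}3\varepsilon^2,$$

where the last step uses $\log y\le y-1$.

For the risk, consider

$$\frac1n\sum_{t=1}^n\Big[\frac{\eta_t}{2h(\xi_t)}+\frac{1-\eta_t}{2(1-h(\xi_t))}\Big].$$

When $h=h_j$, this equals $\frac23+\frac43d_j$. So its mean under $P$ is at least $1+\frac43\varepsilon-o(1)$. On the other hand, Lemma 2.2 and its counterpart for failures show that the mean is

$$E_f\int\Big[\frac1{4\hat f_{n-1}}+\frac1{4(1-\hat f_{n-1})}\Big]d\lambda=1+E_f\int\frac{(\hat f_{n-1}-1/2)^2}{\hat f_{n-1}(1-\hat f_{n-1})}\,d\lambda .$$

The last denominator is at least $3/16$. Thus $E_f\|\hat f_{n-1}-f\|_2^2\ge\varepsilon/4-o(1)$. $\square$

*Claim (b).* Let $\pi'$ be any prior of the form (1.2). Divide the covariates into consecutive blocks $B_1,B_2,\dots$, where $B_i$ has $2^{n_i}$ elements and the $n_i$ will be chosen below. Let $\pi''$ spread mass $2^{-i}$ evenly over the functions $x\mapsto x_j$ with $j\in B_i$. Put $\pi=(\pi'+\pi'')/2$. By Lemma 3.6, every regression function is in the Kullback–Leibler support of $\pi$.

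Consider the contributions to

$$2^n\int\ell_n\,d(\pi'+\pi'').$$

Under $\pi'$, the integral $\int h\,d\lambda$ differs from $1/2$ almost surely. By the strong law, the $\pi'$-predictive law of the infinite data sequence is singular with respect to $P_f$. So the contribution of $\pi'$, which is the likelihood ratio, tends to 0 almost surely. The function $x_j$ contributes nothing unless $\xi_{t,j}=\eta_t$ for all $t\le n$, an event of probability $2^{-n}$.

We may therefore choose $n_1<n_2<\cdots$ inductively so that, at $n=n_i$, the following holds with probability at least $0.99$: the prior $\pi'$ contributes at most $2^{-i-1}$, and the blocks before $B_i$ contribute nothing.

At the same $n$, each $j\in B_i$ which matches the responses contributes $2^{-i}$. There is exactly one such $j$ with probability $(1-2^{-n})^{2^n-1}\ge1/e$. The later blocks have expected contribution $2^{-i}$ in total, whatever their sizes. So they contribute at most $4\cdot2^{-i}$, with probability at least $3/4$.

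All these events occur together with probability at least $1/e-0.26>0.1$. When they do, the matching $x_j$ has posterior weight at least $1/6$, and $\pi'$ has at most half the weight of $x_j$. Let $\chi=2x_j-1$. The integral $\int h\chi\,d\lambda$ is $1/2$ for $h=x_j$, is 0 for the other coordinate functions, and is at least $-1/2$ for every $h$. Hence

$$\|\hat f_{n_i}-\tfrac12\|_2\ge\int\hat f_{n_i}\chi\,d\lambda\ge\frac1{24}$$

with probability at least $0.1$, for every $i$. $\square$

**Remark.** In the last construction, replace $x_j$ by $1/4+x_j/2$, and let $\pi'$ be uniform on the constants in $[1/4,3/4]$. Choose the $n_i$ so that $\pi'$ again contributes at most $2^{-i-1}$, with probability at least $0.99$. At $n=n_i$, block $i$ contributes $2^{-i}$ times an average of $2^n$ variables. Given the responses, these are independent, with mean 1 and second moment $(5/4)^n$. So the average tends to 1 in probability.

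For large $i$, then, with probability at least $0.98$, half or more of the posterior mass is at distance $1/4$ from $f$. The posterior is inconsistent. By Theorem 1.9, its mean is consistent.
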